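\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{propo}{Proposition}[section]
\newtheorem{corollary}[propo]{Corollary}
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\bs}{\mathbf s}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hQ}{\widehat Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}

\title{Learning from Bundled Choices:\\ Two Alternatives Are Hard, Three Are Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A customer who assembles a bundle picks one item from each of $m$ categories. We study how to learn a MultiNomial Logit (MNL) model whose utilities form a low-rank tensor of order $m$. Each sample records a random offer of $k$ out of $d$ items per category, and the one bundle that was bought. Negahban, Oh, Thekumparampil and Xu solved the case $m=2$ and left higher orders open. Experience with tensor completion suggests that efficient algorithms should need $d^{m/2}$ samples. We prove that this is so for $k=2$, assuming that noisy XOR is hard, and that it is false for $k=3$. With three alternatives per category, a spectral algorithm learns every bounded tensor of fixed order and rank from a nearly linear number of purchases. If the singular values are not too small, a refinement attains the minimax rate up to a constant. The algorithm uses the similarity effect: items that are alike tend to be rejected together. For every $k\ge3$ we obtain mean squared error $\min\{1,\,d^{m/2}/n,\,\sqrt{k^{2m-1}d/n}\}$ from $n$ samples in polynomial time, up to logarithmic factors, and we prove a matching lower bound for low-degree tests. In particular, the barrier returns when offers are large.
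\end{abstract}

\section{Introduction}

Given records of what customers were shown and what they bought, we want to learn the value of every bundle of products. A traveler books a flight, a hotel and a car from a short list of each, and the value of one component depends on the other two. With $m$ categories of $d$ items, the utilities form a tensor with $d^m$ entries. If each item is described by a few latent features, this tensor has low rank and only $O(d)$ degrees of freedom. The usual link between utilities and purchases is the MultiNomial Logit (MNL) model \cite{McF73}.

Negahban, Oh, Thekumparampil and Xu \cite{NOTX18} studied this problem for two categories. They showed that nuclear norm regularization estimates a rank-$r$ utility matrix with mean squared error $O(rd\log d/n)$ from $n$ purchases. They also showed that this rate is nearly optimal, and that it does not depend on how many alternatives are offered. They left open the extension to more categories, or to bundles whose value depends on the user, because the nuclear norm of a tensor is intractable. The obstacle looks fundamental. All known efficient methods for completing a tensor of order $m$ from noisy, uniformly sampled entries need about $d^{m/2}$ samples, and this is believed to be necessary \cite{BM16}.

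Do choice data inherit this barrier? We keep the sampling model of \cite{NOTX18}, in which $k$ items of each category are offered uniformly at random and one purchase is observed. The answer depends on $k$, and it is not monotone.
\begin{itemize}
\item {\em Two alternatives.} Learning is at least as hard as solving noisy XOR equations. Under the standard hypothesis on that problem, polynomial-time algorithms need $d^{m/2-o(1)}$ samples, even at rank one.
\item {\em Three alternatives.} The barrier disappears. For every fixed order and rank, $d\,{\rm polylog}(d)$ samples suffice in polynomial time.
\item {\em Many alternatives.} The barrier returns gradually. Our sample size is $\min\{k^{2m-1}d,\,d^{m/2}\}$ up to logarithmic factors, and low-degree tests cannot do better.
\end{itemize}
Without a limit on computation, a nearly linear number of samples suffices in all three cases.

\bigskip\noindent{\bf Contribution.}
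Define
\begin{equation}\label{eq:rate}
\cE=\begin{cases}
\min\big\{1,\; d^{m/2}/n\big\}, & k=2,\\[2pt]
\min\big\{1,\; d^{m/2}/n,\; \sqrt{k^{2m-1}d/n}\,\big\}, & k\ge3.
\end{cases}
\end{equation}
Our main contribution is an estimator that achieves the last term of \eqref{eq:rate} up to logarithmic factors (Section~\ref{sec:three}). It assumes only bounded entries and low rank, and it extends to user-dependent utilities. It rests on a $d\times d$ matrix that counts how often one item is bought while another is rejected. We prove that for $k\ge 3$ this matrix controls all the directions needed to represent the model, however large the order is. For $k=2$ the matrix is zero.

Section~\ref{sec:any} achieves the full rate $\cE$. It then improves the error to $O((r^m+mrd)/n)$, with no logarithmic factor, once the squared singular values exceed $\cE$ by logarithmic factors. Section~\ref{sec:hard} gives the reduction from noisy XOR, and a low-degree lower bound that matches $\cE$ in its dependence on $n$, $d$ and $k$.

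Several tools are borrowed. Writing the MNL denominator as an integral of exponentials is a familiar device \cite{CD12}. So is the low-rank approximation of an analytic function of latent features \cite{Xu18}. The estimator behind the term $d^{m/2}/n$ adapts the spectral methods of \cite{MS18,XYZ21}. The final refinement uses tangent spaces, as in Riemannian tensor completion \cite{KSV14}.

\bigskip\noindent{\bf Notations.}
We write $[d]=\{1,\dots,d\}$, and $\ones$ for an all-ones vector or tensor. For tensors indexed by $[d]^m$, we set $\ip{A}{A'}=d^{-m}\sum_bA_bA'_b$, $\|A\|^2=\ip AA$ and $\Var(A)=\|A\|^2-\ip A\ones^2$. Thus $\|\hT-\Theta^*\|^2$ is the mean squared error. Products, ratios and functions of tensors are entrywise. The tensor $\delta_b$ equals $d^m$ at $b$ and zero elsewhere. The unfolding $A_{(a)}$ is the $d\times d^{m-1}$ matrix with rows indexed by coordinate $a$, {\em multiplied by} $d^{-m/2}$, so that $\fro{A_{(a)}}=\|A\|$. We use $|v|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_i(\cdot)$ for singular values. For an orthogonal projection $P$, we write $P^\perp=I-P$.

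Positive constants $c,C$ depend only on $m$ and the dynamic range $\alpha$, and may change from line to line. Constants $C_r$ may also depend on the rank. The order $m$ is fixed in statements about running time.

\subsection{Related Work}

{\bf Low-rank choice models.}
Low-rank MNL matrices are estimated by convex relaxation in \cite{KU16,NOTX18}. Li, Simchi-Levi and Sun \cite{LSS26} study low-rank score tensors observed through pairwise comparisons. Their subject is efficient inference for functionals of the tensor, whereas ours is the number of samples at which learning becomes tractable.

\bigskip\noindent{\bf Tensor completion.}
Under uniform sampling, intractable estimators need about $d$ entries \cite{GPY19}, while efficient ones use about $d^{m/2}$ \cite{BM16,MS18,XYZ21}. Nearly linear sample sizes are known with adaptive queries \cite{KS13}, fully observed fibers \cite{Zha19}, or side information \cite{YX22}. The closest work is wedge sampling, by Luo, Ma, Stephan and Zhu \cite{LMSZ26}. They observe two entries in a common column of an unfolding, and multiply them to estimate its Gram matrix. We also initialize from a $d\times d$ matrix. However, a purchase is a single categorical outcome, so there are no two entries to multiply. An offer with $k=2$ contains many wedges, and the problem is nevertheless hard.

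\bigskip\noindent{\bf Three-way choices.}
That similar alternatives take demand from each other is an old observation \cite{Deb60,Tve72}. Cherapanamjeri, Daskalakis, Farina and Mohammadpour \cite{CDFM25} prove that a correlated probit model is identified by best-of-three choices and not by pairwise ones. Their separation is statistical. Ours is computational, since the model is identified already at $k=2$.

\bigskip\noindent{\bf Computational lower bounds.}
The hardness of noisy XOR is a standard assumption \cite{Fei02,Ale03}. It is supported by statistical query and sum-of-squares lower bounds \cite{FPV18,KMOW17}, and it was linked to tensor completion in \cite{BM16}. We also use the low-degree method \cite{KWB19}, in the samplewise form of \cite{BBHLS21}.

\section{Model and Approach for Bundled Choices}

\subsection{MNL Model for Bundles of Any Order}

There are $m\ge2$ categories, and a bundle $b\in[d]^m$ has utility $\Theta^*_b$. Utilities are identified only up to a common shift, so we take $\Theta^*$ in
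\[
\Omega_\alpha=\big\{\Theta:\ \max_b|\Theta_b|\le\alpha,\ \ \ip\Theta\ones=0\big\}.
\]
Let $\Omega_{\alpha,r}$ be the subset on which every unfolding has rank at most $r$. It includes all members of $\Omega_\alpha$ that are sums of $r$ rank-one tensors. We put $B=e^{2\alpha}$ and define the {\em weights} $\Lambda^*=e^{\Theta^*}/\ip{e^{\Theta^*}}{\ones}$, whose entries lie in $[B^{-1},B]$.

An offer is an array $J=(j_{a,s})\in[d]^{m\times k}$ of independent uniform items. As in \cite{NOTX18}, repeated items count as separate alternatives. Each position $\bs\in[k]^m$ gives a bundle $J(\bs)=(j_{1,s_1},\dots,j_{m,s_m})$. The customer selects $\bs$ with probability
\[
\pi_\bs(\Theta^*)=\frac{\exp\Theta^*_{J(\bs)}}{\sum_{\bs'\in[k]^m}\exp\Theta^*_{J(\bs')}}\,.
\]
We observe $n$ independent pairs $(J,\bs)$. Throughout, $2\le k\le d\le n$ and $d$ exceeds a suitable constant.

It is convenient to swap entries $1$ and $s_a$ in each row $a$, so that the purchase becomes the first column. The rearranged array has density
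\begin{equation}\label{eq:density}
\ell(J)=\frac{\exp\Theta^*_{J(1,\dots,1)}}{k^{-m}\sum_{\bs}\exp\Theta^*_{J(\bs)}}\ \in\ [B^{-1},B]
\end{equation}
with respect to the uniform law. The position $\bs$ is uniform and independent of this array. We therefore regard a sample as a draw from \eqref{eq:density}.

\subsection{Item Features from Rejected Alternatives}

Suppose that we look only at the hotels in an offer. Two hotels that go well with the same flights are attractive on the same occasions, and they split the demand. A third, dissimilar hotel benefits from this. So the two hotels that lose tend to be alike. With only two hotels on offer, there is no third party to benefit.

To measure this effect in category $a$, let $H=I-\ones\ones^T/d$. From each sample form $q=He_{j_{a,1}}$ for the purchased item and $q'=\sum_{s\ge2}He_{j_{a,s}}$ for the rejected ones. Define
\begin{equation}\label{eq:Q}
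Q_a=-\frac d2\;\E\big[\,q\,q'^T+q'q^T\,\big],
\end{equation}
and let $\hQ_a$ be the corresponding empirical average. Lemma~\ref{lem:dom} shows that $Q_a$ is positive semidefinite. It also shows that, for $k\ge3$, a centered direction in which $Q_a$ is small is nearly orthogonal to the columns of $\Lambda^*_{(a)}$. The leading eigenvectors of $\hQ_a$ can thus serve as item features.

\subsection{Fitting the Model on a Subspace}

These features represent the weights linearly, but the log-likelihood is not concave in the weights. We use a projected stochastic gradient step and show that it contracts all the same. The step takes a current estimate $X$, a subspace $\cV$ of tensors, and a fresh batch of samples. For each sample, let $b$ be the purchased bundle. Simulate a purchase $b'$ from the same offer under the current model, and draw $b''$ uniformly from $[d]^m$. There are two versions:
\begin{align*}
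\text{weight step:}&& Y&=X_{b''}\delta_{b''}+\gamma\big(\delta_b/X_b-\delta_{b'}/X_{b'}+(1-X_{b''})\ones\big),\\
\text{utility step:}&& Y&=X_{b''}\delta_{b''}+\gamma\big(\delta_b-\delta_{b'}-X_{b''}\ones\big).
\end{align*}
In a weight step, $X$ estimates $X^*=\Lambda^*$ and has entries in $[B^{-1},B]$. In a utility step, $X$ estimates $X^*=\Theta^*$ and has entries in $[-\alpha,\alpha]$. The new estimate $X^+$ is obtained by averaging $Y$ over the batch, projecting onto $\cV$, and clipping the entries to the allowed interval. The step size $\gamma$, and a contraction constant $\nu$ used below, depend only on $\alpha$ and are given by Lemma~\ref{lem:step}.

\section{Learning the MNL Model from Three or More Alternatives}\label{sec:three}

For a threshold $\lambda$, the estimator is as follows.
\begin{enumerate}
\item Compute each $\hQ_a$ from the first half of the samples. Let $V_a$ be spanned by $\ones$ and the eigenvectors with eigenvalue above $2\lambda$. Put $\cV=V_1\otimes\dots\otimes V_m$.
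\item Starting from $X=\ones$, take $\lceil\nu^{-1}\log n\rceil$ weight steps on $\cV$, with equal batches from the second half.
\item Subtract from $\log X$ its average over $n$ uniformly drawn bundles. Clip the result to $[-\alpha,\alpha]$ to get $\hT$.
\end{enumerate}

\subsection{Performance Guarantee}

Let $\lambda_0=C_0\sqrt{kd\log n/n}$, where $C_0\ge1$ is the constant from Lemma~\ref{lem:conc}. The following bound makes no assumption on the rank.

\begin{theorem}\label{thm:main}
Let $k\ge3$, $\Theta^*\in\Omega_\alpha$ and $\lambda\in[\lambda_0,1]$. Let $N-1$ be the largest number of eigenvalues above $\lambda$ of any $Q_a$. Then $N\le1+k/\lambda$, and for every integer $R\ge1$,
\[
\E\|\hT-\Theta^*\|^2\le C\bigg(k^{m-1}R\,\lambda\log^6\frac2\lambda+\sum_{a=1}^m\sum_{i>R}\sigma_i^2\big(\Lambda^*_{(a)}\big)+\frac{N^m\log n}{n}\bigg).
\]
\end{theorem}

The theorem and the three corollaries of this section are proved in Appendix~\ref{app:main}. The first term is the error in the features. The second measures how far the weights are from rank $R$, and the third is the cost of fitting on $\cV$. The exponential of a low-rank tensor can have full rank, but its singular values decay quickly. This gives the next two statements.

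\begin{corollary}[{\bf Fixed rank}]\label{cor:fixed}
Let $k\ge3$ and $\Theta^*\in\Omega_{\alpha,r}$. Take $\lambda=\lambda_0$, and return zero if $\lambda_0>1$. Then
\[
\E\|\hT-\Theta^*\|^2\le C_r(\log n)^{mr+7}\sqrt{\frac{k^{2m-1}d}{n}}\,.
\]
\end{corollary}

For $k=3$, error $\varepsilon$ is thus reached with about $d/\varepsilon^2$ samples, for every $m$. The full tensor need not be formed. Each iterate is stored through its coordinates in $\cV$. With high probability the algorithm takes $k^mn+d^3$ operations, up to logarithmic factors, and an entry of $\hT$ can then be evaluated in polylogarithmic time.

\begin{corollary}[{\bf Growing rank}]\label{cor:growing}
Fix $k\ge3$ and $\varepsilon>0$. There is a constant $K=K(m,\alpha,k,\varepsilon)$ such that, for every $r$ and every $n\ge(r+1)^Kd\log d$, a suitable $\lambda$ gives $\E\|\hT-\Theta^*\|^2\le\varepsilon$ for all $\Theta^*\in\Omega_{\alpha,r}$.
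\end{corollary}

\subsection{User Identity as an Additional Dimension}

Now let each of $d_0$ users have her own utility tensor in $\Omega_\alpha$. Each sample comes from a uniformly chosen user, whose identity is recorded. The utilities form a tensor $\Theta^*$ of order $m+1$, and $\|\cdot\|^2$ now also averages over users. We pool all users to compute $\hQ_a$, and fit on $\reals^{d_0}\otimes V_1\otimes\dots\otimes V_m$.

\begin{corollary}[{\bf Personalized bundles}]\label{cor:users}
Let $k\ge3$, and suppose that the unfolding of $\Theta^*$ along each item category has rank at most $r$. Then a polynomial-time estimator achieves
\[
\E\|\hT-\Theta^*\|^2\le C_r(\log n)^{mr+7}\bigg(\sqrt{\frac{k^{2m-1}d}{n}}+\frac{d_0}{n}\bigg).
\]
\end{corollary}

For fixed $k$ and fixed accuracy, a polylogarithmic number of purchases per user and per item is therefore enough.

\section{Learning the MNL Model from Offers of Any Size}\label{sec:any}

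\subsection{Performance Guarantee}

When $n$ exceeds $d^{m/2}$, many pairs of purchases agree in all categories but one, and features can be computed from these coincidences. Combining this with Corollary~\ref{cor:fixed} gives the rate \eqref{eq:rate}.

\begin{theorem}\label{thm:all}
For every $k\ge2$ there is a polynomial-time estimator, with entries in $[-\alpha,\alpha]$, such that for all $\Theta^*\in\Omega_{\alpha,r}$,
\[
\E\|\hT-\Theta^*\|^2\le C_r(\log n)^{mr+7}\,\cE .
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. This is a worst-case bound, and it covers tensors with components too weak to detect. If there are no such components, we can do much better.

\begin{theorem}\label{thm:refine}
Let $\Theta^*\in\Omega_{\alpha,r}$ be nonzero, and let $\sigma$ be the smallest nonzero singular value of its unfoldings. Suppose that $\sigma^2\ge C_r(\log n)^{mr+7}\cE$ for a large enough $C_r$. Then a polynomial-time estimator achieves, with probability at least $0.99$,
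\[
\|\hT-\Theta^*\|^2\le C\,\frac{r^m+mrd}{n}\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:refine}. For $k=3$ the hypothesis holds once $n\ge d/\sigma^4$, up to logarithmic factors.

\subsection{Information-theoretic Lower Bound}

For fixed rank, no estimator improves on Theorem~\ref{thm:refine} by more than a constant.

\begin{theorem}\label{thm:it}
Let $d$ be even. For every $k\ge2$ and every estimator, there is $\Theta^*\in\Omega_{\alpha,1}$ with $\sigma\ge\alpha/2$ for which $\|\hT-\Theta^*\|^2\ge cd/n$ with probability at least $1/3$.
\end{theorem}

The proof is in Appendix~\ref{app:it}. There we also note that an inefficient estimator has error $C_r\,d\log n/n$ on all of $\Omega_{\alpha,r}$, for every $k$. The size of the offer is therefore statistically immaterial, as it is for matrices.

\section{Computational Lower Bounds}\label{sec:hard}

Both lower bounds use the same instances. Let $d$ be even, and draw $x^1,\dots,x^m$ uniformly from $\{\pm1\}^{d/2}$. Index the items of each category by $(i,\epsilon)\in[d/2]\times\{\pm1\}$, and extend $x^a$ to these items by $x^a_{(i,\epsilon)}=\epsilon x^a_i$. For $0<\theta\le\alpha$, set
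\begin{equation}\label{eq:planted}
\Theta^*=\theta\;x^1\otimes\dots\otimes x^m\ \in\ \Omega_{\alpha,1}.
\end{equation}
Here $\|\Theta^*\|=\sigma=\theta$.

\subsection{Lower Bound from Noisy XOR}

A noisy XOR sample with bias $\beta$ consists of uniform indices $i_1,\dots,i_m\in[d/2]$ and a sign $y$ with conditional mean $\beta\prod_ax^a_{i_a}$. The {\em noisy XOR hypothesis} for $m\ge3$ is the following. For all constants $\beta\in(0,1)$ and $\eta>0$, no randomized polynomial-time algorithm distinguishes $O(d^{m/2-\eta})$ such samples from samples with uniform signs, with advantage $1/2$, for all large even $d$. This partite form follows from the usual one: split the variables into $m$ blocks and keep the equations that meet each block once.

\begin{theorem}\label{thm:xor}
Assume the noisy XOR hypothesis. Fix $\eta>0$ and $0<\theta\le\min\{\alpha,1/5\}$. In each of the following cases, no polynomial-time estimator using $n\le d^{m/2-\eta}$ samples achieves $\|\hT-\Theta^*\|\le\theta/2$ with probability $2/3$ on all tensors \eqref{eq:planted}:
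\begin{itemize}
\item[(a)] $k=2$;
\item[(b)] $k\ge\sqrt d$;
\item[(c)] $k\ge2$ is any constant, and only the purchased bundles are recorded.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:xor}. Parts (a) and (b) contrast with Corollary~\ref{cor:fixed} on both sides. Part (c) shows that the rejected items must be logged to obtain the gain.

\subsection{Lower Bound for Low-degree Tests}

Let $\E_0$ refer to $n$ samples from $\Theta^*=0$, and $\E_1$ to $n$ samples from the random tensor \eqref{eq:planted}. An estimator with mean squared error well below $\theta^2$ on $\Omega_{\alpha,1}$ tells these apart, by comparing $\|\hT\|$ with $\theta/2$. A statistic has {\em degree at most $D$} if it is a sum of functions that each depend on at most $D$ samples. This includes polynomials of degree $D$ in any encoding of the individual samples.

\begin{theorem}\label{thm:ld}
Let $k\ge2$, $1\le D\le d$ and $\theta\le\min\{\alpha,1/2\}$. Suppose that $\theta^2\le\xi\,\cE/D^{m/2-1}$ for some $\xi\le c$. Then every statistic $f$ of degree at most $D$ satisfies
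\[
|\E_1f-\E_0f|\le C\sqrt{\xi\,\Var_0(f)}\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ld}. For polylogarithmic $D$, this threshold matches both the error in Theorem~\ref{thm:all} and the signal condition in Theorem~\ref{thm:refine}, up to logarithmic factors. The theorem is unconditional, but it concerns a restricted class of tests. It is evidence, and not a proof, that $\cE$ is optimal among all efficient estimators.

\section{Conclusion}

Low-rank MNL models of any fixed order can be learned efficiently from a nearly linear number of purchases, under uniformly random offers. For the design of offers, our results suggest showing a small number of items per category, at least three, and recording the ones that lose. Some questions remain.

\bigskip\noindent{\bf Rank and dynamic range.}
The final error in Theorem~\ref{thm:refine} has the natural dependence on $r$, but the initialization pays $(\log n)^{O(mr)}$. Corollary~\ref{cor:growing} is polynomial in $r$ only at fixed accuracy. We do not know whether a bound polynomial in both $r$ and $1/\varepsilon$ can be reached efficiently. We have not optimized the dependence on $\alpha$.

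\bigskip\noindent{\bf Other random utility models.}
In any model with independent noise, the rejected items of a category are independent given the winning utility and the offers in the other categories. This is what makes $Q_a$ positive semidefinite. Our quantitative bound uses the logit form, and it would be useful to extend it.

\appendix

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:main}

We use two standard facts. The first is the matrix Bernstein inequality \cite{Tro15}. Let $Z$ be a random matrix with at most $n^2$ rows and columns. Suppose that $\|Z\|_2\le L$ and $\|\E ZZ^T\|_2,\|\E Z^TZ\|_2\le S$. If $\bar Z$ averages at least $n/4$ independent copies of $Z$, then with probability at least $1-n^{-4}$,
\begin{equation}\label{eq:bern}
\|\bar Z-\E Z\|_2\le C\big(\sqrt{S\log n/n}+L\log n/n\big).
\end{equation}
The second is the Hoeffding decomposition $f=\sum_{A\subseteq[m]}f_A$ of a tensor. The component $f_A$ depends only on the coordinates in $A$, and has mean zero in each of them. For a uniform offer, $\E[f_A(J(\bs))f_{A'}(J(\bs'))]$ equals $\|f_A\|^2$ if $A=A'$ and $\bs,\bs'$ agree on $A$. Otherwise it is zero. Hence
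\begin{equation}\label{eq:hoef}
\E\Big(k^{-m}\sum_{\bs}f_{J(\bs)}\Big)^2=\sum_Ak^{-|A|}\|f_A\|^2 .
\end{equation}

The proof of the theorem rests on three lemmas. The first is the main step.

\begin{lemma}[{\bf Rejections reveal the weights}]\label{lem:dom}
The matrix $Q_a$ is positive semidefinite with trace at most $k$, and it is zero if $k=2$. If $k\ge3$, then for every unit vector $v\perp\ones$ and every integer $p\ge1$,
\[
\big|\Lambda^{*T}_{(a)}v\big|^2\le Ck^{m-1}p^6\big(v^TQ_av+9^{-p}\big).
\]
\end{lemma}

\begin{lemma}[{\bf Concentration}]\label{lem:conc}
If $C_0$ is large enough and $\lambda_0\le1$, then with probability at least $1-1/n$ we have $\|\hQ_a-Q_a\|_2\le\lambda_0$ for all $a$.
\end{lemma}

\begin{lemma}[{\bf Contraction}]\label{lem:step}
There are $\gamma>0$ and $\nu\in(0,1)$, depending only on $\alpha$, such that both steps satisfy $\|\E Y-X^*\|^2\le(1-\nu)\|X-X^*\|^2$. If $\Pi$ is the projection onto $\cV$ and the batch has size $n'$, then
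\[
\E\|X^+-X^*\|^2\le(1-\nu)\|X-X^*\|^2+\|\Pi^\perp X^*\|^2+C\dim(\cV)/n' .
\]
\end{lemma}

The bound on $N$ follows from the trace bound in Lemma~\ref{lem:dom}. The error is always at most $4\alpha^2$, so the failure event of Lemma~\ref{lem:conc} contributes at most $C/n$. Condition on a first half of the samples for which that lemma holds.

By Weyl's inequality, $\dim V_a\le N$. Every unit vector $v\perp V_a$ has $v\perp\ones$ and $v^TQ_av\le3\lambda$. Let $P_a$ be the projection onto $V_a$. Lemma~\ref{lem:dom} with $p=\lceil\log(2/\lambda)\rceil$ gives
\[
\|P_a^\perp\Lambda^*_{(a)}\|_2^2\le Ck^{m-1}\lambda\log^6(2/\lambda).
\]
Projections acting on different coordinates commute, and projections do not increase singular values. So for any tensor $A$,
\begin{equation}\label{eq:proj}
\|\Pi^\perp A\|^2\le\sum_a\fro{P_a^\perp A_{(a)}}^2\le\sum_a\Big(R\,\|P_a^\perp A_{(a)}\|_2^2+\sum_{i>R}\sigma_i^2(A_{(a)})\Big).
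\end{equation}
The batches have size at least $cn/\log n$. Iterating Lemma~\ref{lem:step}, the final iterate satisfies
\[
\E\|X-\Lambda^*\|^2\le C\big(1/n+\|\Pi^\perp\Lambda^*\|^2+N^m\log n/n\big).
\]
Finally, $\|\log X-\log\Lambda^*\|\le B\|X-\Lambda^*\|$, and centering $\log\Lambda^*$ gives $\Theta^*$. Exact centering and clipping do not increase the error. Replacing the exact mean by a sample mean adds at most $C/n$. Together with \eqref{eq:proj}, this proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:dom}}

Write $j_s=j_{a,s}$. Since $q^Tq'=\sum_{s\ge2}(\mathbb I(j_s=j_1)-1/d)\ge-k/d$, the trace of $Q_a$ is at most $k$. Also $Q_a\ones=0$. Fix a unit vector $v\perp\ones$ and put $u=\sqrt d\,v$. With $\E_j$ denoting the uniform average over $[d]$, we have $\E_ju_j=0$ and $\E_ju_j^2=1$.

The sum $\sum_{s\ne s'}u_{j_s}u_{j_{s'}}$ is unchanged by rearranging the offer. It therefore has mean zero. Separating the terms that involve $j_1$,
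\begin{equation}\label{eq:rej}
v^TQ_av=-\E\Big[u_{j_1}\sum_{s\ge2}u_{j_s}\Big]=\E\sum_{2\le s<s'\le k}u_{j_s}u_{j_{s'}} .
\end{equation}
For $k=2$ the last sum is empty, so $Q_a=0$. Assume from now on that $k\ge3$.

Let $w$ be the offer in the other $m-1$ categories before rearrangement, which is uniform. Let $W_j\in[B^{-1},B]$ be the average of $\Lambda^*$ over the $k^{m-1}$ bundles that combine item $j$ with items of $w$. Given $w$, the choice in category $a$ is an MNL choice with weights $W$. So $(j_1,\dots,j_k)$ has conditional density
\[
\frac{kW_{j_1}}{\sum_sW_{j_s}}=k\int_0^\infty W_{j_1}\prod_{s=1}^ke^{-tW_{j_s}}\,dt .
\]
The integrand is a product over $s$, and \eqref{eq:rej} becomes
\begin{equation}\label{eq:psd}
v^TQ_av=k\binom{k-1}{2}\,\E_w\int_0^\infty\E_j\big[W_je^{-tW_j}\big]\,\big(\E_je^{-tW_j}\big)^{k-3}\,\big(\E_j[u_je^{-tW_j}]\big)^2dt .
\end{equation}
This is nonnegative, so $Q_a\succeq0$.

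Keep only $t=z/(kB)$ with $z\in[0,1]$, and put $h(z)=\E_j[u_je^{-zW_j/(kB)}]$. In this range $e^{-tW_j}\ge e^{-1/k}$. The product of the first two factors in the integrand is then at least $1/(eB)$. Since $\binom{k-1}2\ge k^2/9$,
\begin{equation}\label{eq:hint}
v^TQ_av\ge\frac{k^2}{9eB^2}\;\E_w\int_0^1h(z)^2dz .
\end{equation}

Next we bound $h'(0)=-\E_j[u_jW_j]/(kB)$ by this integral. The Legendre polynomials $L_i$ on $[0,1]$ are orthogonal, with $\int_0^1L_i^2=1/(2i+1)$ and $|L_i'(0)|=i(i+1)$. By the Cauchy--Schwarz inequality, every polynomial $g$ of degree at most $p$ satisfies
\[
g'(0)^2\le\sum_{i\le p}(2i+1)i^2(i+1)^2\int_0^1g^2\le12p^6\int_0^1g^2 .
\]
Take for $g$ the Taylor polynomial of $h$ of degree $p$ at zero. Then $g'(0)=h'(0)$. Also $|g-h|\le k^{-p-1}$ on $[0,1]$, because $zW_j/(kB)\le1/k$ and $\E_j|u_j|\le1$. Hence $h'(0)^2\le24p^6(\int_0^1h^2+k^{-2p-2})$. With \eqref{eq:hint}, this gives
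\[
\E_w\big(\E_j[u_jW_j]\big)^2\le Cp^6\big(v^TQ_av+k^{-2p}\big).
\]

It remains to undo the average in $W$. For $y\in[d]^{m-1}$, let $f_y=\E_j[u_j\Lambda^*_{j,y}]$, where $j$ occupies coordinate $a$. The mean square of $f$ is $|\Lambda^{*T}_{(a)}v|^2$, and $\E_j[u_jW_j]$ is the average of $f$ over the offer $w$. By \eqref{eq:hoef} in order $m-1$, the left side of the last display is at least $k^{-(m-1)}|\Lambda^{*T}_{(a)}v|^2$. Since $k^{-2p}\le 9^{-p}$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

Let $Z=d\,qq'^T$, so that $\|Z\|_2\le kd$. Under the uniform law, $q$ and $q'$ are independent and centered, with covariances $H/d$ and $(k-1)H/d$. Under that law, both $\E ZZ^T$ and $\E Z^TZ$ are at most $kd\,I$. The density \eqref{eq:density} is at most $B$, so under the true law they are at most $Bkd\,I$. Now apply \eqref{eq:bern} and take a union bound over $a$. The first term of \eqref{eq:bern} dominates, because $\lambda_0\le1$ implies $n\ge kd\log n$. Symmetrizing does not increase the spectral norm. \qed

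\subsection{Proof of Lemma \ref{lem:step}}

Let $\Psi(\Theta)=\E_J\log\sum_\bs e^{\Theta_{J(\bs)}}$, for a uniform offer $J$. Its gradient $\Gamma(\Theta)$ with respect to $\ip\cdot\cdot$ is the mean of $\delta_b$, where $b$ is the purchase under $\Theta$. Write $\Gamma^*=\Gamma(\Theta^*)$. The second derivative of $\Psi$ in direction $f$ is $\E_J\Var_\pi(f)$. Here $\Var_\pi(f)$ is the variance of $f_{J(\bs)}$ for $\bs\sim\pi(\Theta)$.

Suppose that the entries of $\Theta$ lie in $[-2\alpha,2\alpha]$. Then $k^m\pi_\bs\in[B^{-2},B^2]$. A variance is a minimum of mean squared deviations, so $\Var_\pi(f)$ is within a factor $B^2$ of the variance for uniform $\bs$. By \eqref{eq:hoef}, the latter has expectation $\sum_A(1-k^{-|A|})\|f_A\|^2$. Hence
\begin{equation}\label{eq:hess}
\tfrac12B^{-2}\Var(f)\le\E_J\Var_\pi(f)\le B^2\Var(f).
\end{equation}
In particular, $\Gamma$ is $B^2$-Lipschitz on this cube.

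Put $\Delta=X^*-X$ and write $\E Y=X+\gamma F$. We claim that
\begin{equation}\label{eq:mono}
\ip F\Delta\ge c\|\Delta\|^2\qquad\text{and}\qquad\|F\|\le C\|\Delta\|,
\end{equation}
with constants depending only on $\alpha$. For the utility step, $F=\Gamma^*-\Gamma(X)+\ip\Delta\ones\ones$. The claim then follows by integrating \eqref{eq:hess} along the segment from $X$ to $\Theta^*$.

For the weight step, let $\kappa=1-\ip X\ones=\ip\Delta\ones$. Then $F=(\Gamma^*-\Gamma(\log X))/X+\kappa\ones$. The bound on $\|F\|$ follows from the Lipschitz property, since $\Gamma^*=\Gamma(\log\Lambda^*)$. Let $f=\Lambda^*/X$, whose entries lie in $[B^{-2},B^2]$. On any offer, the true choice probabilities are $\pi_\bs f_{J(\bs)}/\E_\pi f$, where $\pi=\pi(\log X)$. Therefore
\[
\ip F\Delta=\ip{\Gamma^*-\Gamma(\log X)}{f}+\kappa^2=\E_J\frac{\Var_\pi(f)}{\E_\pi f}+\kappa^2\ge c\Var(f)+\kappa^2 .
\]
Let $\bar f=\ip f\ones$. From $\kappa=(\bar f-1)\ip X\ones+\ip X{f-\bar f\ones}$ we get $(\bar f-1)^2\le C(\kappa^2+\Var(f))$. Since $\Delta=X(f-\ones)$, it follows that $\|\Delta\|^2\le C(\kappa^2+\Var(f))$. This proves \eqref{eq:mono}.

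With $c<C$ from \eqref{eq:mono}, take $\gamma=c/C^2$ and $\nu=c^2/C^2$. Expanding $\|\gamma F-\Delta\|^2$ gives the first assertion. For the second, let $\bar Y$ be the batch average. Clipping does not increase the distance to $X^*$, and
\[
\E\|\Pi\bar Y-X^*\|^2\le\|\Pi^\perp X^*\|^2+\|\E Y-X^*\|^2+\E\|\Pi Y\|^2/n' .
\]
The uniform average of $\|\Pi\delta_b\|^2$ over $b$ is $\dim\cV$. Each of $b,b',b''$ has density at most $B^2$, and the coefficients in $Y$ are bounded. So $\E\|\Pi Y\|^2\le C\dim\cV$. \qed

\subsection{Proof of Corollaries \ref{cor:fixed}, \ref{cor:growing} and \ref{cor:users}}

\begin{lemma}[{\bf Approximate rank}]\label{lem:rank}
There is $\zeta\in(0,1)$, depending only on $\alpha$, with the following property. Let $\Theta^*\in\Omega_{\alpha,r}$, let $p\ge1$ be an integer, and put $R=\binom{r+p}{r}$. Then $\Lambda^*_{(a)}$ and $\Gamma^*_{(a)}$ are within $C\zeta^p$ of matrices of rank at most $R$, in Frobenius norm. Moreover, $Q_a$ has at most $R$ eigenvalues above $Ck\zeta^p$.
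\end{lemma}

\begin{proof}
For $x\in[-\alpha,\alpha]^M$, let $\phi(x)=e^{x_1}/(M^{-1}\sum_ie^{x_i})$. We first show that $\phi$ is uniformly within $C\zeta^p$ of a polynomial of degree $p$, with constants independent of $M$. On the rectangle $|{\rm Re}\,z|<2$, $|{\rm Im}\,z|<1/\alpha$, we have ${\rm Re}\,e^{zx_i}\ge e^{-2\alpha}\cos1$. So $z\mapsto\phi(zx)$ is holomorphic there and bounded by $2e^{4\alpha}$. Let $\psi$ map the unit disc conformally onto the rectangle, with $\psi(0)=0$. Put $\omega=\psi^{-1}(1)$ and $\zeta=|\omega|$.

Expand $\phi(\psi(z)x)=\sum_ic_i(x)z^i$. Cauchy's estimate gives $|c_i(x)|\le2e^{4\alpha}$. Since $\psi(0)=0$, the chain rule shows that $c_i$ is a polynomial in $x$ of degree at most $i$. The real part of $\sum_{i\le p}c_i(x)\omega^i$ is the required approximation. The same argument applies to $e^{x_1}$.

Let $U\subseteq\reals^d$ be spanned by $\ones$ and the entrywise products of at most $p$ columns of $\Theta^*_{(a)}$. Then $\dim U\le R$. Fix all entries of $J$ except $j_{a,1}$. As a function of $j_{a,1}$, each $\Theta^*_{J(\bs)}$ is a constant or a multiple of a column of $\Theta^*_{(a)}$. By \eqref{eq:density}, $\ell(J)$ is therefore uniformly within $C\zeta^p$ of an element of $U$. The same holds for the fibers of $\Gamma^*$ along coordinate $a$, which are averages of $\ell$, and for those of $\Lambda^*$. This proves the first assertion.

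For a unit vector $v\perp U$ and $u=\sqrt d\,v$, we have $v^TQ_av=-(k-1)\E[u_{j_{a,1}}u_{j_{a,2}}\ell(J)]$, with $J$ uniform. The polynomial approximation of $\ell$ contributes zero after averaging over $j_{a,1}$. So $v^TQ_av\le Ck\zeta^p$, and the min-max principle gives the second assertion.
\end{proof}

For Corollary~\ref{cor:fixed}, the bound is trivial if $\lambda_0>1$. Otherwise take $p=\lceil C\log n\rceil$, large enough that all error bounds in Lemma~\ref{lem:rank} are at most $1/n$. Then $R\le C_r(\log n)^r$ and $N\le R+1$. Substitute these in Theorem~\ref{thm:main}.

For Corollary~\ref{cor:growing}, choose $p$, independently of $r$, so that the second term in Theorem~\ref{thm:main} contributes at most $\varepsilon/3$. Then $R\le(r+1)^p$. Take $\lambda=c'/R^2$. Since $\lambda\log^6(2/\lambda)\le C\sqrt\lambda$, a small $c'=c'(m,\alpha,k,\varepsilon)$ makes the first term contribute at most $\varepsilon/3$. We have $N\le1+kR^2/c'$. For large $K$, the assumption on $n$ ensures both that $\lambda\ge\lambda_0$ and that the third term contributes at most $\varepsilon/3$.

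For Corollary~\ref{cor:users}, normalize $\Lambda^*$ separately for each user. Both $Q_a$ and $\Lambda^*_{(a)}\Lambda^{*T}_{(a)}$ are averages over users, so Lemma~\ref{lem:dom} follows by averaging. The proofs of Lemmas~\ref{lem:conc} and \ref{lem:rank} are unchanged, since the density bound and the space $U$ are common to all users. For a sample from user $i$, form $Y$ from her slice of $X$ and use $d_0\,e_i\otimes Y$ in the weight step. The first assertion of Lemma~\ref{lem:step} holds slice by slice. The second moment after projection is at most $Cd_0N^m$. Center each slice exactly at the end. The proof of Theorem~\ref{thm:main} then applies with $d_0N^m$ in place of $N^m$, and we conclude as for Corollary~\ref{cor:fixed}. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

Returning zero gives the term $1$ in $\cE$, and Corollary~\ref{cor:fixed} gives the third term. It remains to achieve $d^{m/2}/n$, for which we may assume $n\ge d^{m/2}\log n$. Take $R\le C_r(\log n)^r$ as in the proof of Corollary~\ref{cor:fixed}, and reduce it to $d$ if it is larger.

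Split the samples into three equal parts, and let $\widehat\Gamma^i$ be the average of $\delta_b$ over the purchases in part $i$. Let $V_a$ be spanned by the top $R$ eigenvectors of the symmetric part $\widehat A$ of $\widehat\Gamma^1_{(a)}(\widehat\Gamma^2_{(a)})^T$. Let $\Pi$ project onto $V_1\otimes\dots\otimes V_m$, and put $\widetilde\Gamma=\Pi\widehat\Gamma^3$.

Fix $a$, and write $G=\Gamma^*_{(a)}$ and $E_i=\widehat\Gamma^i_{(a)}-G$. A sample contributes $Z=d^{m/2}e_je_y^T$, where $(j,y)\in[d]\times[d]^{m-1}$ has density at most $B$. Thus $\E ZZ^T\preceq Bd^{m-1}I$ and $\E Z^TZ\preceq Bd\,I$. For any fixed matrix $M$, it follows that
\begin{equation}\label{eq:second}
\E\fro{E_iM}^2\le Cd\,\fro M^2/n .
\end{equation}
Apply \eqref{eq:bern} to $Z$ and to each of its columns. A column has expected squared length at most $Bd$. With probability at least $1-2n^{-2}$, we get
\[
\|E_2\|_2^2\le Cd^{m-1}\log n/n\qquad\text{and}\qquad\max_y|E_2e_y|\le C .
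\]
Given such an $E_2$, the matrix $E_1E_2^T$ is a centered average of copies of $ZE_2^T$. These have norm at most $Cd^{m/2}$. Their two second moments have norms at most $B\fro{E_2}^2$ and $Bd\|E_2\|_2^2$. Both are at most $Cd^m\log n/n$, since $E_2$ has $d$ rows. By \eqref{eq:bern} again, with probability at least $1-3n^{-2}$ in total,
\begin{equation}\label{eq:cross}
\|E_1E_2^T\|_2\le Cd^{m/2}\log n/n .
\end{equation}

Let $P$ project onto the top $R$ right singular vectors of $G$. Lemma~\ref{lem:rank} gives $\fro{GP^\perp}\le1/n$. For a unit vector $v$, we have $|v^TE_iPG^Tv|\le\fro{E_iP}^2+|G^Tv|^2/4$. Hence
\[
\big|v^T\widehat Av-|G^Tv|^2\big|\le\tfrac12|G^Tv|^2+\eta,\qquad
\eta=\|E_1E_2^T\|_2+\sum_{i=1}^2\big(\fro{E_iP}^2+\fro{E_iP^\perp G^T}\big).
\]
In particular, eigenvalue number $R+1$ of $\widehat A$ is at most $\frac32n^{-2}+\eta$. So every unit vector $v\perp V_a$ has $|G^Tv|^2\le3n^{-2}+4\eta$. Now combine \eqref{eq:proj}, \eqref{eq:second} and \eqref{eq:cross}, and use $\|\Pi^\perp\Gamma^*\|\le B$ on the failure event. Adding the variance from the third part,
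\[
\E\|\widetilde\Gamma-\Gamma^*\|^2\le C\,\frac{R^2d+Rd^{m/2}\log n+R^m}{n}\le C_r(\log n)^{mr+1}\frac{d^{m/2}}n .
\]

To recover $\Theta^*$, run utility steps from $X=0$ on the whole space, with $\widetilde\Gamma$ in place of $\delta_b$. No data are needed, so we use $nd^m$ simulated offers per step. The replacement shifts $\E Y$ by $\gamma(\widetilde\Gamma-\Gamma^*)$. By the proof of Lemma~\ref{lem:step}, conditionally on $X$ and $\widetilde\Gamma$,
\[
\E\|X^+-\Theta^*\|^2\le(1-\nu/2)\|X-\Theta^*\|^2+C\|\widetilde\Gamma-\Gamma^*\|^2+C/n .
\]
After $\lceil(2/\nu)\log n\rceil$ steps we obtain the claimed error. \qed

\section{Proof of Theorem \ref{thm:refine}}\label{app:refine}

For a tensor $X$, let $P_a$ and $P'_a$ project onto the top $r$ left and right singular vectors of $X_{(a)}$. We also let $P_a$ act on coordinate $a$ of a tensor. Define
\[
\cV(X)={\rm range}(P_1\cdots P_m)+\sum_a\{A:\ A_{(a)}P'_a=A_{(a)}\}.
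\]
Its dimension is at most $M=r^m+mrd$.

\begin{lemma}\label{lem:tangent}
The distance from $\Theta^*$ to $\cV(X)$ is at most $8m\|X-\Theta^*\|^2/\sigma$.
\end{lemma}

Let $X_0$ be the estimate of Theorem~\ref{thm:all} on half of the samples. Put $T=\lceil(2/\nu)\log n\rceil$. Divide the other half into batches of sizes
\[
n_t\ge c\,n\max\{1/T,\,(1-\nu/4)^{T-t}\},\qquad t=1,\dots,T,
\]
which is possible for small $c$. Obtain $X_t$ by a utility step from $X_{t-1}$ on $\cV(X_{t-1})$ with batch $t$. Return $X_T$.

Write $\varepsilon_t=\|X_t-\Theta^*\|^2$ and $\bar\varepsilon=\nu\sigma^2/(128m^2)$. Let $\mathcal A_t$ be the event that $\varepsilon_s\le\bar\varepsilon$ for all $s<t$, and put $z_t=\E[\varepsilon_t\,\mathbb I(\mathcal A_t)]$. On $\mathcal A_t$, Lemma~\ref{lem:tangent} bounds the squared distance from $\Theta^*$ to $\cV(X_{t-1})$ by $\nu\varepsilon_{t-1}/2$. Lemma~\ref{lem:step} then gives
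\[
z_t\le(1-\nu/2)\,z_{t-1}+CM/n_t .
\]
The geometric lower bound on $n_t$ yields $z_T\le CM/n$. The bound $n_t\ge cn/T$ yields $\sum_{t<T}z_t\le C(z_0+MT^2/n)$.

Apply Markov's inequality at the first time that $\varepsilon_t$ exceeds $\bar\varepsilon$. This shows that $\mathcal A_T$ fails with probability at most $\sum_{t<T}z_t/\bar\varepsilon$. This is at most $1/200$, by Theorem~\ref{thm:all}, the inequality $d/n\le\cE$, and the assumption on $\sigma$. The event that $\mathcal A_T$ holds and $\varepsilon_T>200z_T$ also has probability at most $1/200$. \qed

\subsection{Proof of Lemma \ref{lem:tangent}}

Let $\eta=\|X-\Theta^*\|$. The Eckart--Young theorem gives $\fro{P_a^\perp X_{(a)}}=\fro{X_{(a)}P_a'^\perp}\le\eta$. Hence $\fro{P_a^\perp\Theta^*_{(a)}}$ and $\fro{\Theta^*_{(a)}P_a'^\perp}$ are at most $2\eta$. Let $P_a^*$ project onto the column space of $\Theta^*_{(a)}$. Writing $P_a^*=\Theta^*_{(a)}(\Theta^*_{(a)})^\dagger$ shows that $\|P_a^\perp P_a^*\|_2\le2\eta/\sigma$. Inserting $P_a^*$ next to $P_a^\perp$, we get for $a'\ne a$
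\[
\fro{P_a^\perp\Theta^*_{(a)}P_a'^\perp}\le4\eta^2/\sigma,\qquad\|P_a^\perp P_{a'}^\perp\Theta^*\|\le4\eta^2/\sigma .
\]
By the first bound, $(P_1\cdots P_m+\sum_aP_a^\perp)\Theta^*$ is within $4m\eta^2/\sigma$ of $\cV(X)$.

The $P_a$ commute. Consider a joint eigenspace on which exactly $s$ of them vanish. There the operator $I-P_1\cdots P_m-\sum_aP_a^\perp$ acts as $-\max\{s-1,0\}$, whose square is at most $s(s-1)$. So the square of this operator is at most $\sum_{a\ne a'}P_a^\perp P_{a'}^\perp$. By the second bound, it maps $\Theta^*$ to a tensor of norm at most $4m\eta^2/\sigma$. Adding the two errors proves the lemma. \qed

\section{Proof of the Information-theoretic Lower Bound in Theorem \ref{thm:it}}\label{app:it}

The Kullback--Leibler divergence between the laws of one sample under $\Theta,\Theta'\in\Omega_\alpha$ is a Bregman divergence of $\Psi$. By \eqref{eq:hess}, it lies between $c\|\Theta-\Theta'\|^2$ and $C\|\Theta-\Theta'\|^2$.

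Fix $x\in\{\pm1\}^d$ with zero sum. Let $\eta^2=cd/n$, with $c$ small enough that $\eta\le\alpha/2$. Draw $u$ uniformly from $\{\alpha/2,\alpha/2+\eta\}^d$ and set $\Theta^u=u\otimes x\otimes\dots\otimes x$. This tensor is in $\Omega_{\alpha,1}$ and has $\sigma\ge\alpha/2$. Changing one coordinate of $u$ changes the law of the data by divergence at most $Cn\eta^2/d$. For small $c$, Pinsker's inequality bounds the total variation by $0.1$.

Any estimate $\hat u$ therefore gets each coordinate wrong with probability at least $0.45$. It follows that at least $d/10$ coordinates are wrong with probability at least $1/3$. Take $\hat u$ to minimize $\|\hT-\Theta^{\hat u}\|$. On that event, $\|\hT-\Theta^u\|^2\ge\|\Theta^{\hat u}-\Theta^u\|^2/4\ge\eta^2/40$. \qed

\medskip
For the upper bound mentioned after the theorem, note that the likelihood ratios are bounded. The squared Hellinger distance is thus also comparable to $\|\Theta-\Theta'\|^2$. Discretizing the core and the orthonormal factors of a Tucker decomposition gives an $\varepsilon$-net of $\Omega_{\alpha,r}$ of size $(C/\varepsilon)^{r^m+mrd}$. The metric entropy bound of \cite{Bir83} gives squared Hellinger risk $O(\varepsilon^2)$ whenever $n\varepsilon^2$ exceeds the logarithm of this size. This holds for $\varepsilon^2=C_r\,d\log n/n$.

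\section{Proof of Theorem \ref{thm:xor}}\label{app:xor}

Let $\tau=\tanh\theta$ and $\chi_b=\prod_ax^a_{b_a}$, so that $\Lambda^*_b=1+\tau\chi_b$. For an array $J$, define
\[
z_{a,s}=x^a_{j_{a,s}},\qquad\chi=\prod_az_{a,1},\qquad\bar\chi=k^{-m}\sum_\bs\chi_{J(\bs)}=\prod_a\Big(\frac1k\sum_sz_{a,s}\Big).
\]
The density \eqref{eq:density} is
\begin{equation}\label{eq:lr}
\ell=\frac{1+\tau\chi}{1+\tau\bar\chi}=1+\tau(\chi-\bar\chi)-\frac{\tau^2\bar\chi(\chi-\bar\chi)}{1+\tau\bar\chi}\,.
\end{equation}

Given an XOR sample $(i_1,\dots,i_m,y)$, draw signs $\epsilon_a$ uniformly subject to $\prod_a\epsilon_a=y$. The bundle $b=((i_a,\epsilon_a))_a$ has density $1+\beta\chi_b$. The bundle $b^-$ obtained by flipping $\epsilon_1$ has density $1-\beta\chi_{b^-}$.

For (a) and (b), take $\beta=2\tau$. With probability $1/2$, place $b$ at position $(1,\dots,1)$ of an array. Otherwise place $b^-$ at a uniform position $\bs\in[k]^m$. Fill the other entries uniformly and independently. The resulting array has density $g=1+\tau(\chi-\bar\chi)$.

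If $k=2$, then $\bar\chi\in\{0,\chi\}$, so $g=\ell$ by \eqref{eq:lr} and the simulation is exact. For general $k$, we have $g\ge1/2$ and $|\ell-g|\le|\bar\chi|$. Also $\E\bar\chi^2=k^{-m}$ under the uniform law. The chi-square divergence of $\ell$ from $g$ is thus at most $2k^{-m}$. By Pinsker's inequality, $n$ simulated samples are within total variation $\sqrt{nk^{-m}}$ of true ones. This is $o(1)$ in case (b).

For (c), note that $\ell$ is a function of $\chi$ and $\chi\bar\chi$. Under the uniform law, $\chi\bar\chi$ is independent of the first column. So the purchase has density $1+\beta\chi_b$, for a constant $\beta$ depending on $\theta,k,m$. We have $\beta<1$ because the density is positive. We have $\beta>0$ because $\theta\beta=\ip{\Gamma^*-\Gamma(0)}{\Theta^*}$, which is positive by \eqref{eq:hess}. Thus XOR samples of bias $\beta$ simulate the purchases exactly.

In all cases, run the supposed estimator on the simulated data, for no longer than its time bound. Let $S$ be the $\pm1$ sign tensor of its output, or $\ones$ if there is no output. Average $(S_b-S_{b^-})/2$ over $\lceil\log d\rceil$ fresh XOR samples, and accept if the result is at least $\beta/4$. If the XOR signs are uniform, each term has mean zero. In the planted case, each has mean $\beta\ip S{\Theta^*/\theta}$. If $\|\hT-\Theta^*\|\le\theta/2$, at most a quarter of the signs in $S$ are wrong, so this mean is at least $\beta/2$. By Hoeffding's inequality the test has advantage at least $2/3-o(1)$, which contradicts the hypothesis. \qed

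\section{Proof of Theorem \ref{thm:ld}}\label{app:ld}

Keep the notation of Appendix~\ref{app:xor}, and write $\ell_x$ for \eqref{eq:lr}. The likelihood ratio of the data is
\[
\sum_{I\subseteq[n]}\E_x\prod_{i\in I}\big(\ell_x(J_i)-1\big).
\]
Its terms are orthogonal under $\E_0$, and those with $|I|>D$ are orthogonal to $f$. Let $x'$ be an independent copy of $x$, and put $K=\E_J[(\ell_x-1)(\ell_{x'}-1)]$ for uniform $J$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ld}
|\E_1f-\E_0f|^2\le\Var_0(f)\sum_{t=1}^D\binom nt\E_{x,x'}|K|^t .
\end{equation}

View $\ell$ as a function of the $mk$ signs $z_{a,s}$. Its Fourier coefficients $\hat\ell(A)$ are indexed by $A=(A_1,\dots,A_m)$ with $A_a\subseteq[k]$. Let $\rho_a=d^{-1}\sum_jx^a_jx'^a_j$. Given $x$ and $x'$, the pairs $(z_{a,s},z'_{a,s})$ are independent, and each consists of unbiased signs with correlation $\rho_a$. Hence
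\[
K=\sum_{A\ne\emptyset}\hat\ell(A)^2\prod_a\rho_a^{|A_a|}.
\]
Multiplying the numerator and denominator in \eqref{eq:lr} by $1-\tau\bar\chi$ gives
\[
\ell-1=g_1-\tau^2\chi\bar\chi+g_2,\qquad g_1=\frac{\tau(\chi-\bar\chi)}{1-\tau^2\bar\chi^2},\qquad g_2=\frac{\tau^2\bar\chi^2-\tau^4\chi\bar\chi^3}{1-\tau^2\bar\chi^2}\,.
\]
Flipping all signs in one category negates $g_1$ and preserves the other two terms. So $g_1$ is supported on sets with every $|A_a|$ odd. Since $|g_1|\le3\tau$, it contributes at most $9\tau^2\prod_a|\rho_a|$ to $|K|$.

The other two terms are supported on sets with every $|A_a|$ even, and they cancel if $k=2$. In general, their contribution to $K$ is at most twice the sum of their separate contributions. From $\chi\bar\chi=k^{-m}\prod_a(1+\sum_{s\ge2}z_{a,1}z_{a,s})$, the first contributes exactly
\[
\tau^4k^{-2m}\Big(\prod_a\big(1+(k-1)\rho_a^2\big)-1\Big).
\]
For the second, $|g_2|\le2\tau^2\bar\chi^2$ and $\E\bar\chi^4\le(3/k^2)^m$. It therefore contributes at most $C\tau^4k^{-2m}\sum_a\rho_a^2$. Altogether,
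\[
|K|\le9\tau^2\prod_a|\rho_a|+C\,\mathbb I(k\ge3)\,\tau^4k^{-2m}\Big(\prod_a(1+k\rho_a^2)-1\Big).
\]

The $\rho_a$ are independent, and each is an average of $d/2$ independent uniform signs. Khintchine's inequality gives $\|\rho_a\|_{L^t}\le\sqrt{2t/d}$ and $\|\rho_a^2\|_{L^t}\le4t/d$. By Minkowski's inequality, the last bracket has $L^t$ norm at most
\[
(1+4kt/d)^m-1\le C\big(kt/d+(kt/d)^m\big).
\]
For $t\le d$ we have $\tau^4k^{-m}(t/d)^m\le\tau^2(t/d)^{m/2}$. Using $\tau\le\theta$ and the assumption on $\theta$, we conclude that for $t\le D$,
\[
\frac nt\,\|K\|_{L^t}\le C\bigg(\frac{n\theta^2D^{m/2-1}}{d^{m/2}}+\mathbb I(k\ge3)\,\frac{n\theta^4}{k^{2m-1}d}\bigg)\le C\xi .
\]
Since $\binom nt\le(en/t)^t$, the sum in \eqref{eq:ld} is at most $\sum_{t\ge1}(C\xi)^t$. This is at most $2C\xi$ once $C\xi\le1/2$. \qed

\end{document}
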